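# Minimax Two-Stage Estimation in Nonlinear Mixed Effects Regression Models with Weakly Identified Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the population mean in a nonlinear mixed effects model, from $N$ individuals with $n$ observations each, without assuming that every individual is well identified. That assumption fails in the standard pharmacokinetic models whenever the random effects are normal. For random effects with an $s$-smooth density and Gaussian-type tails, we show that the minimax error in the $K$-compartment model is $N^{-1/2}+n^{-\kappa+o(1)}$, where
$$\kappa=\min\Big\{\frac{s+1}{6},\ \frac{s+K-1}{4K-2}\Big\}.$$
In the oral one-compartment model, $\kappa=(s+2)/4$. Thus, if the density is only known to be bounded, root-$N$ estimation in the two-compartment model takes about $N^3$ observations per individual. In a general analytic model, one singular point already forces $n$ to grow as a power of $N$. The rates are attained by a two-stage estimator that needs only two moments of the errors, and random weighting gives valid inference for it. We also prove that two-stage estimation is nearly minimax in every model whose curves are smooth in time.

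## 1. Introduction

Repeated measurements on a sample of individuals are commonly described by a hierarchical nonlinear model. Each individual has a parameter vector that determines a regression curve, and interest centers on the mean and covariance of these vectors in the population. In pharmacokinetics the curve gives the concentration of a drug over time. The standard two-stage (STS) method fits each curve by least squares and averages the estimates; see Davidian and Giltinan (1995).

Boukai and Zhang (2019) studied the STS estimator and its randomly weighted, or *recycled*, version without normality assumptions. Their limit theory allows $N=O(n)$. It is stated for a scalar parameter, and it requires the information of all individuals to be of the same order.

The two models that motivate their work do not have this property when all parameters vary. The one-compartment model for the *Theophylline* data has singular information when the absorption and elimination rates agree. In the two-compartment model $A_1e^{-\alpha_1x}+A_2e^{-\alpha_2x}$, the amplitudes cannot be separated when $|\alpha_1-\alpha_2|^3$ is below the noise level $n^{-1/2}$. Normal random effects place a fraction of order $n^{-1/6}$ of the individuals in that region. We ask how much of this lost information can be recovered by pooling individuals.

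Most earlier theory excludes such individuals. This is so for the Laplace approximation in Vonesh (1996), and for the bias corrections of Fernández-Val and Lee (2013) and Dhaene and Jochmans (2015). For a specified likelihood, Bonhomme, Jochmans and Weidner (2024) remove bias to any fixed order. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias under regularity conditions, using approximations of both the target and the law of the effects. Lavielle and Aarons (2016) and Cassidy et al. (2025) discuss populations that are identifiable although their members are not, but give no rates.

The closest work concerns linear random coefficient models with nearly singular regressors. Graham and Powell (2012) trim the affected individuals, and Sasaki and Ura (2021) replace them by local polynomial extrapolation. There the degree of singularity is observed. Here it is a function of the unobserved parameter itself.

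We determine the minimax exponent for the oral one-compartment model and for intravenous models with any number of compartments (Theorem 1). We show that a polynomial cost is unavoidable in every singular analytic model (Theorem 2). We also show that neither normal errors, nor an optimized design, nor a joint fit of all individuals can improve substantially on a suitable two-stage estimator (Theorem 3). To our knowledge these are the first minimax results for population parameters in singular nonlinear mixed effects models.

Several of our tools are borrowed. The resolution limit $n^{-1/(4K-2)}$ for a single $K$-point measure is known from Heinrich and Kahn (2018) and Batenkov, Goldman and Yomdin (2021). Taylor estimators built from independent blocks appear in Koltchinskii and Li (2023), and our robust pilot is that of Nemirovski and Yudin (1983). The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The duality step in Theorem 3 follows Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

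Section 2 sets out the model and Section 3 the procedure. The main results are stated in Section 4 and illustrated in Section 5. Their proofs are in Section 6.

## 2. The Hierarchical (Population) Model

We observe
$$y_{ij}=f(x_{ij},\theta_i)+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,n, \tag{1}$$
at fixed times $x_{ij}\in[0,1]$. The $\theta_i$ are i.i.d. with unknown law $G$ on an open set $\Theta\subset\mathbb R^p$. Their mean is $\theta_0$ and their covariance matrix is $\mathbf D$.

**Assumption A.**

1. The function $f$ is known, measurable and smooth in $x$, with $|\partial_x^lf(x,\theta)|\le C_le^{C_l|\theta|}$ for each $l\ge0$.
2. Individuals are independent. Given $\theta_i$, the errors $\epsilon_{i1},\dots,\epsilon_{in}$ are independent, with mean zero and variance at most $\sigma^2$.
3. For some $c_0>0$ and every $i$, each subinterval of $[0,1]$ of length $n^{-1/2}$ contains at least $c_0n^{1/2}$ of the times $x_{ij}$.

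The error laws may depend on $i$, $j$ and $\theta_i$. If the times are drawn independently from a density bounded below, and $N$ is at most a power of $n$, then A(3) holds with probability tending to one.

Our two main examples are the $K$-compartment model, with $K\ge2$,
$$f(x,\theta)=\sum_{k=1}^KA_ke^{-\alpha_kx},\qquad \theta=(\log A_k,\log\alpha_k)_{k\le K},\quad \alpha_1<\dots<\alpha_K, \tag{2}$$
and the oral one-compartment model,
$$f(x,\theta)=A\,\frac{e^{-\alpha_1x}-e^{-\alpha_2x}}{\alpha_2-\alpha_1},\qquad \theta=(\log A,\log\alpha_1,\log\alpha_2),\quad\alpha_1<\alpha_2. \tag{3}$$
In each case the ordering is the only restriction defining $\Theta$. It removes label switching, so distinct parameters give distinct curves. Both models satisfy A(1).

**Assumption B.** For given $s\ge0$ and $M$, the law $G$ has a density on $\Theta$ that is the restriction of a function $\pi$ on $\mathbb R^p$ with
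$$\|\pi\|_{C^s(B(\theta,1))}\le Me^{-|\theta|^2/M}\quad\text{for all }\theta .$$

Here $C^s$ is the Hölder norm, which for $s=0$ is the supremum norm. We denote this class by $\mathcal G_s$ and take $M$ to be a sufficiently large constant. A nondegenerate normal vector, relabeled so that its rates increase, has a law in $\mathcal G_s$ for every $s$ and a suitable $M$.

For a class $\mathcal G$ of laws we consider two minimax values of $(E|\hat\theta-\theta_0|^2)^{1/2}$, both over all estimators.

* $\mathcal R(n,N)$ refers to the given design, with the worst case taken over $G\in\mathcal G$ and all errors allowed by A(2).
* $\mathcal R^\circ(n,N)$ refers to i.i.d. $\mathcal N(0,\sigma^2)$ errors with $\sigma>0$ known, and to the best choice of the times $x_{ij}\in[0,1]$.

Clearly $\mathcal R^\circ\le\mathcal R$.

## 3. The Two-Stage Estimation Procedure

Let the target be $\int g\,dG$ for a polynomial $g$. This covers the entries of $\theta_0$ and the second moments that determine $\mathbf D$. Choose an integer $q\ge2$ and orthonormal functions $\varphi=(\varphi_1,\dots,\varphi_m)$ in $L^2[0,1]$, and put
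$$\mu(\theta)=\int_0^1\varphi(x)f(x,\theta)\,dx .$$
Choose also a smooth function $H:\mathbb R^m\to\mathbb R$. Stage I estimates $H(\mu(\theta_i))$ with very small bias. The function $H\circ\mu$ need not be close to $g$ for weakly identified individuals. It is enough that the two have nearly the same population average.

**On Stage I.** For each individual, carry out three steps.

1. Cut $[0,1]$ into equal cells of length between $2qn^{-1/2}$ and $4qn^{-1/2}$. In each cell mark $q$ intervals of length $n^{-1/2}$, at least $n^{-1/2}$ apart. Form $q$-tuples of observations, with one from each marked interval and none used twice. By A(3), each cell yields $3q$ groups of $\lfloor c_0\sqrt n/(3q)\rfloor$ tuples.
2. Interpolate each tuple by a polynomial of degree less than $q$, and average within groups. Over all cells this gives piecewise polynomials $\hat f_1,\dots,\hat f_{3q}$. Put $Z_b=\int\varphi\hat f_b$. Among $Z_q,\dots,Z_{3q}$, let $Z_0$ be the one that is the center of the smallest ball containing $q+1$ of them.
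3. Compute
$$T_i=\sum_{l=0}^{q-1}\frac1{l!}\,D^lH(Z_0)[Z_1-Z_0,\dots,Z_l-Z_0]. \tag{4}$$

**On Stage II.** Average the $T_i$. For $\theta_0$, we treat the coordinates separately, regard $T_i$ as a vector, and set $\hat\theta=N^{-1}\sum_iT_i$.

**Assumption W.** The weights $u_1,\dots,u_N$ are independent of the data. Either they are i.i.d. from a fixed law with mean $1$ and variance $\tau^2\in(0,\infty)$, or they are multinomial$(N;1/N,\dots,1/N)$, in which case $\tau=1$.

**On Stage II\*.** The recycled estimator is
$$\hat\theta^*=\hat\theta+\frac1N\sum_{i=1}^N(u_i-1)(T_i-\hat\theta).$$

Stage I is not repeated. The centering at $\hat\theta$ is needed when the weights do not sum to $N$.

## 4. Optimality of the Two-Stage Estimation Procedure

All bounds below hold for sufficiently large $n$, with constants that do not depend on $n$ or $N$. We call an exponent $\kappa$ *attainable* on $\mathcal G$ if, for every polynomial $g$ and every $\eta>0$, there are statistics (4) with
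$$|ET_i-Eg(\theta_i)|\le Cn^{-\kappa+\eta},\qquad E(T_i-g(\theta_i))^2\to0\quad(n\to\infty), \tag{5}$$
uniformly over $i$, over $G\in\mathcal G$, and over the errors and designs of Assumption A.

**Theorem 1.** *Suppose that Assumptions A and B hold, and let*
$$\kappa=\min\Big\{\frac{s+1}6,\frac{s+K-1}{4K-2}\Big\}\ \text{ in model (2)},\qquad \kappa=\frac{s+2}4\ \text{ in model (3)}.$$
*Then $\kappa$ is attainable on $\mathcal G_s$. For all $\eta,L>0$ and all $N\le n^L$,*
$$c\,(N^{-1/2}+n^{-\kappa-\eta})\le\mathcal R^\circ(n,N)\le\mathcal R(n,N)\le C\,(N^{-1/2}+n^{-\kappa+\eta}).$$
*For given $\eta$ and $\bar s$, one estimator achieves the upper bound for all $s\le\bar s$, without knowledge of $s$, $M$ or $\sigma$.*

Next, let $\Theta$ be a bounded open box, and let $f$ be real analytic near $[0,1]\times\bar\Theta$. A *null direction* at $\theta$ is a vector $v\neq0$ with $D_\theta f(\cdot,\theta)v\equiv0$. Let $\mathcal S$ be the set of points of $\bar\Theta$ that have a null direction or share their curve with another point of $\bar\Theta$.

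**Theorem 2.** *Suppose that Assumptions A and B hold in such a model.*

*(a) If some point of $\Theta$ has a null direction, or two points of $\Theta$ have the same curve, then for all $\eta,L>0$ and $N\le n^L$,*
$$\mathcal R^\circ(n,N)\ge c\,n^{-(s+p+1)/2-\eta}.$$

*(b) If $\mathcal S$ has Lebesgue measure zero, there is $\kappa_0>0$, depending only on $f$ and $\Theta$, such that $\kappa_0(s+1)$ is attainable on $\mathcal G_s$ for every $s$. If $\mathcal S$ is empty, every exponent is attainable.*

The next result needs neither identifiability nor any smoothness in $\theta$.

**Theorem 3.** *Suppose that Assumption A holds. Let $\mathcal G$ be any convex class with $\sup_{\mathcal G}\int e^{c|\theta|^2}dG<\infty$ for some $c>0$. For all $\eta\in(0,1)$, $L>0$ and $N\le n^L$, there is a two-stage estimator of the form in Section 3 such that*
$$\sup\,(E|\hat\theta-\theta_0|^2)^{1/2}\le C\,\mathcal R^\circ(\lfloor n^{1-\eta}\rfloor,N)+Cn^{-L}.$$
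*The supremum is over $G\in\mathcal G$ and all errors allowed by A(2).*

Thus normal errors, an optimal design and an unrestricted estimator are together worth at most a factor $n^\eta$ in the number of observations and a constant factor in the error.

**Theorem 4.** *Suppose that Assumptions A, B and W hold, and that the coordinates of $T_i$ satisfy (5). Let $n,N\to\infty$ with $N=o(n^{2\kappa-2\eta})$, and put $\bar\theta=N^{-1}\sum_i\theta_i$. Then $NE|\hat\theta-\bar\theta|^2\to0$ uniformly. For each fixed $G$, we have $\sqrt N(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\mathbf D)$ and*
$$\sup_{t\in\mathbb R^p}\Big|P^*\big(\tau^{-1}\sqrt N(\hat\theta^*-\hat\theta)\le t\big)-P\big(\sqrt N(\hat\theta-\theta_0)\le t\big)\Big|\to0$$
*in probability, where $P^*$ is the conditional law given the data.*

**Corollary 5.** *In models (2) and (3), let $n\asymp N^a$ with $a>0$. If $a>1/(2\kappa)$, the two-stage estimator is asymptotically equivalent to the mean of the unobserved $\theta_i$, and recycling is valid. If $a<1/(2\kappa)$, no estimator is uniformly root-$N$ consistent on $\mathcal G_s$, even with normal errors and the best design.*

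## 5. Implementation and Illustrations

### 5.1 The procedure for the compartment model

Let $r=n^{-1/2+\eta}$ with $0<\eta<1/2$, and put $\Lambda=(\log n)^{3/4}$ and $h=e^{-2\Lambda}$. Then $e^{C\Lambda}=n^{o(1)}$, whereas $e^{-c\Lambda^2}$ is smaller than every power of $1/n$. For model (2) take the $2K$ functions
$$\varphi_l=h^{-1/2}\mathbf 1_{[lh,(l+1)h)},\qquad l=0,\dots,2K-1. \tag{6}$$

Choose a smooth function $w$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$, such that
$$\int_0^\infty(1-w(u))u^l\,du=0\quad\text{for all integers }0\le l\le\bar s+1. \tag{7}$$
This can be arranged by adjusting $w$ on $(1/2,1)$. Put $\omega_0=w$ and $\omega_j(u)=w(2^ju)-w(2^{j-1}u)$ for $j\ge1$.

Let $d_k=\log(\alpha_{k+1}/\alpha_k)$. For $\mathbf j\in\mathbb N_0^{K-1}$ define
$$\Omega_{\mathbf j}(\theta)=\prod_{k=1}^{K-1}\omega_{j_k}(d_k),\qquad W=\sum_{|\mathbf j|_\infty+2|\mathbf j|_1\le\log_2(1/r)}\Omega_{\mathbf j}. \tag{8}$$
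Let $\chi$ be a smooth cutoff, equal to $1$ on the unit ball and supported in the ball of radius $2$. Define $H$ by
$$H(\mu(\theta))=g(\theta)\,W(\theta)\,\chi(\theta/\Lambda), \tag{9}$$
with $H=0$ outside $\mu(\Theta)$. The weight $W$ discards individuals whose rates cannot be resolved. Condition (7) transfers their share of the average to their resolvable neighbors.

### 5.2 The required number of observations

The table gives the critical power $a=1/(2\kappa)$ of Corollary 5.

| Model | General $s$ | $s=0$ | $s=1$ | $s=2$ | $s=4$ |
|---|---|---|---|---|---|
| Oral, one compartment | $2/(s+2)$ | $1$ | $2/3$ | $1/2$ | $1/3$ |
| Two compartments | $3/(s+1)$ | $3$ | $3/2$ | $1$ | $3/5$ |
| Three compartments | $\max\{3/(s+1),\,5/(s+2)\}$ | $3$ | $5/3$ | $5/4$ | $5/6$ |

For $K\ge3$ the source of the difficulty changes at $s=1/2$. Below this value it is the near coincidence of two rates, and above it that of all $K$ rates. In model (2), the regime $n\asymp N$ suffices when $s>K$ and fails when $s<K$. For normal random effects any positive power $a$ suffices, although the procedure does not use normality.

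The tail condition cannot be replaced by a bound on a moment $E|\theta|^b$, $b\ge2$. In model (2), let $\ell=(L+1)\log n$. Place mass $\ell^{-b}$ at a point whose log-amplitudes all equal $-\ell$, or else at the corresponding point where they all equal $-2\ell$. With normal errors the two data laws differ by $O(N\sqrt n\,e^{-\ell})=o(1)$ in total variation. The means differ by order $(\log n)^{1-b}$.

Our results determine exponents. They do not settle the factors $n^{o(1)}$, or give a closed formula for the exponent in a general analytic model. The constructions are asymptotic, and we make no claim about their performance at small $n$.

## 6. Technical Details and Proofs

Throughout, $c$ and $C$ are generic positive constants, and $\|D^lH\|$ is the norm of a multilinear form on Euclidean space.

### 6.1 Technical Details and Proofs: the Stage I Statistic

**Lemma 1.** *Let $\zeta=\sqrt{m/n}\le r\le1$, and suppose that $\|D^lH\|\le Br^{-l}$ everywhere for $0\le l\le q$. Under Assumption A, the statistic (4) satisfies*
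$$|E(T\mid\theta)-H(\mu(\theta))|\le CBe^{C|\theta|}(\zeta/r)^q,$$
$$E\big[(T-H(\mu(\theta)))^2\mid\theta\big]^{1/2}\le C\sum_{l=1}^{q-1}\zeta^l\|D^lH(\mu(\theta))\|+CBe^{C|\theta|}(\zeta/r)^q .$$
*The constant does not depend on $m$, $\varphi$, $H$, $B$ or $r$.*

*Proof of Lemma 1.* Condition on $\theta$ and write $\mu=\mu(\theta)$. The vectors $Z_1,\dots,Z_{3q}$ are independent. The interpolation error formula and Bessel's inequality give
$$|EZ_b-\mu|\le\beta:=Ce^{C|\theta|}n^{-q/2}.$$
The nodes of each tuple are separated, so the Lagrange basis polynomials are bounded on their cell. A cell $I$ therefore contributes at most
$$Cn^{-1/2}\Big(\int_I|\varphi_l|\Big)^2\le Cn^{-1}\int_I\varphi_l^2$$
to the variance of the $l$-th coordinate of $Z_b$. Hence $E|Z_b-\mu|^2\le C\zeta_\theta^2$, where $\zeta_\theta=\zeta+\beta$.

If $q+1$ of $Z_q,\dots,Z_{3q}$ lie within $t$ of $\mu$, then $|Z_0-\mu|\le3t$. Chebyshev's inequality and independence give $P(|Z_0-\mu|>3t)\le C(\zeta_\theta/t)^{2q+2}$. It follows that $E|Z_0-\mu|^{2q}\le C\zeta_\theta^{2q}$. Since $n^{-1/2}\le\zeta\le r\le1$, we also have
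$$(\zeta_\theta/r)^q+\sum_{l=1}^q(\beta/r)^l\le Ce^{C|\theta|}(\zeta/r)^q. \tag{10}$$

By multilinearity, $E(T\mid Z_0)$ is obtained from (4) by replacing $Z_1,\dots,Z_{q-1}$ with their means. Replacing these means with $\mu$ changes the expectation by at most $CB(\beta/r)(1+\zeta_\theta/r)^q$. What remains is the Taylor polynomial of $H$ about $Z_0$, evaluated at $\mu$. It differs from $H(\mu)$ by at most $Br^{-q}|Z_0-\mu|^q$. Together with (10), this proves the first bound.

For the second, expand each $D^lH(Z_0)$ in (4) about $\mu$, with a remainder involving $D^qH$. Also use $|Z_b-Z_0|\le|Z_b-\mu|+|Z_0-\mu|$. Then $|T-H(\mu)|$ is bounded by finitely many terms of the form
$$C\|D^lH(\mu)\|X_l\quad(1\le l<q)\qquad\text{or}\qquad CBr^{-q}X_q .$$
Here $X_l$ is a product of $l$ factors $|Z_b-\mu|$, in which only the index $b=0$ may be repeated. By independence, $(EX_l^2)^{1/2}\le C\zeta_\theta^l\le C(\zeta^l+\beta^l)$. Now apply (10). Q.E.D.

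**Lemma 2.** *Suppose that for every polynomial $g$ and every $\eta\in(0,1/2)$, with $r=n^{-1/2+\eta}$, there are functions $\varphi$, with $m$ bounded, and $H$ such that*

* (H1) $\ \sup\|D^lH\|\le n^{o(1)}r^{-l}$ *for each fixed $l\ge0$;*
* (H2) $\ \sup_{\mathcal G_s}|\int(H\circ\mu-g)\,dG|\le n^{o(1)}r^{2\kappa}$;
* (H3) $\ \sup_{\mathcal G_s}\int(H\circ\mu-g)^2dG\to0$.

*Then $\kappa$ is attainable on $\mathcal G_s$, and $\mathcal R(n,N)\le C(N^{-1/2}+n^{-\kappa+\eta})$ for every $\eta>0$.*

*Proof of Lemma 2.* Integrate the bounds of Lemma 1 with respect to $G$. The difference $T-H(\mu(\theta))$ has mean at most $n^{-\eta q+o(1)}$ in absolute value, and $L^2$ norm at most $n^{-\eta+o(1)}$. Choosing $\eta$ small and then $q$ large gives (5). The risk bound follows because the $T_i$ are independent with bounded variances. Q.E.D.

### 6.2 Technical Details and Proofs: the Upper Bounds

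*Proof of Theorem 1, upper bound for model (2).* We verify (H1)–(H3) for the function (9).

**Step 1: the bias.** On $(0,\infty)$ we have $\sum_j\omega_j=1$ and $\sum_j|\omega_j|\le C$. For $j\ge1$, the function $\omega_j$ is supported in $[2^{-j-1},2^{1-j}]$, and by (7) it is orthogonal to polynomials of degree at most $\bar s+1$.

Thus $W$ is bounded, and it equals $1$ when all $d_k\ge2r^{1/(2K-1)}$. This gives (H3). The cutoff $\chi$ changes the integral in (H2) by only $O(e^{-c\Lambda^2})$.

Use the $d_k$, $\log\alpha_1$ and the $\log A_k$ as linear coordinates. For $\mathbf j\ne0$, integrate first over a variable $d_k$ with $j_k=|\mathbf j|_\infty$, and subtract the Taylor polynomial of $g\pi$ in that variable at $0$. Assumption B gives
$$\Big|\int_\Theta g\pi\,\Omega_{\mathbf j}\Big|\le C\,2^{-|\mathbf j|_1-s|\mathbf j|_\infty}.$$
The ratio $t=|\mathbf j|_1/|\mathbf j|_\infty$ lies in $[1,K-1]$, and $(t+s)/(2t+1)$ is monotone in $t$. The smaller of its two endpoint values is $2\kappa$. Therefore
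$$|\mathbf j|_1+s|\mathbf j|_\infty\ge2\kappa\,(|\mathbf j|_\infty+2|\mathbf j|_1).$$
The sum over the indices omitted from (8) is at most
$$C\sum_{v>\log_2(1/r)}(v+1)^{K-1}2^{-2\kappa v}\le n^{o(1)}r^{2\kappa}.$$
This proves (H2).

**Step 2: the inverse of $\mu$.** Put $z_k=e^{-h\alpha_k}$ and $B_k=h^{1/2}A_k(1-z_k)/(h\alpha_k)$. Then
$$\mu_l=\sum_{k=1}^KB_kz_k^l,\qquad l=0,\dots,2K-1. \tag{11}$$
The Vandermonde determinant shows that $\mu$ is injective on $\Theta$. For a polynomial $P(z)=\sum_{l<2K}P_lz^l$,
$$\sum_lP_l\,d\mu_l=\sum_k\big(P(z_k)\,dB_k+B_kP'(z_k)\,dz_k\big).$$
Let $\ell_k(z)=\prod_{j\ne k}(z-z_j)/(z_k-z_j)$, and apply this identity to the Hermite interpolation polynomials
$$U_k=\big(1-2\ell_k'(z_k)(z-z_k)\big)\ell_k^2,\qquad V_k=(z-z_k)\ell_k^2 .$$
It follows that $\mu$ is a diffeomorphism of $\Theta$ onto an open set, and that
$$\frac{\partial}{\partial\mu_l}=\sum_k\Big(U_{kl}\frac\partial{\partial B_k}+\frac{V_{kl}}{B_k}\frac\partial{\partial z_k}\Big), \tag{12}$$
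where $U_{kl}$ and $V_{kl}$ are the coefficients of $z^l$. The right side of (9) has compact support $\mathcal K\subset\Theta$. Hence $H$ is well defined and smooth on $\mathbb R^{2K}$.

**Step 3: the derivatives.** On $\mathcal K$, the quantities $B_k^{\pm1}$ and each derivative of the map $(B_k,z_k)\mapsto(\log A_k,\log\alpha_k)$ are bounded by $n^{o(1)}$. Moreover,
$$e^{-4\Lambda-1}\le\frac{|z_k-z_j|}{|\log(\alpha_k/\alpha_j)|}\le1 .$$
Put $\gamma_k=\min_{j\ne k}|z_k-z_j|$ and $\Pi_k=\prod_{j\ne k}(z_k-z_j)^2$. The distance $|\log(\alpha_k/\alpha_j)|$ is at least $d_j$ for $j<k$, and at least $d_{j-1}$ for $j>k$. Hence (8) gives
$$\gamma_k\Pi_k\ge n^{-o(1)}\big(\min_jd_j\big)\prod_jd_j^2\ge n^{-o(1)}r\quad\text{on }\mathcal K. \tag{13}$$

Say that a function $F$ has *size* $\rho$, where $\rho$ may depend on the point, if for all fixed multi-indices $\mathbf a,\mathbf b$,
$$|\partial_B^{\mathbf a}\partial_z^{\mathbf b}F|\le n^{o(1)}\rho\prod_k\gamma_k^{-b_k}\quad\text{on }\mathcal K .$$
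Sizes multiply under products. The right side of (9) has size $1$, because $\gamma_k$ is at most $1$ and at most each gap $d_j$ that involves $\alpha_k$.

The coefficient $V_{kl}$ is a polynomial in $z_1,\dots,z_K$ divided by $\Pi_k$. The coefficient $U_{kl}$ is a sum of such terms, each with at most one further divisor $z_k-z_j$. Differentiating a divisor with respect to $z_i$ costs at most a factor $C/\gamma_i$. Thus $V_{kl}/B_k$ has size $1/\Pi_k$, and $U_{kl}$ has size $1/(\gamma_k\Pi_k)$.

By (12) and (13), each derivative with respect to $\mu$ multiplies the size by at most $1/r$. This proves (H1). The construction uses only $n$, $\eta$ and $\bar s$, and $q$ can be chosen from $\eta$ and $\bar s$. Q.E.D.

*Proof of Theorem 1, upper bound for model (3).* Use (6) with $l=0,\dots,3$, and put $z_k=e^{-h\alpha_k}$ and $d=\log(\alpha_2/\alpha_1)$. Direct calculation gives
$$\mu_{l+2}=(z_1+z_2)\mu_{l+1}-z_1z_2\,\mu_l\qquad(l=0,1),$$
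$$\mu_1^2-\mu_0\mu_2=h^3A^2\Big(\int_0^1z_1^u\,du\Big)\Big(\int_0^1z_2^u\,du\Big)\Big(\int_0^1z_1^uz_2^{1-u}du\Big)^2. \tag{14}$$
For $|\theta|\le\Lambda$, the right side of (14) is at least $e^{-C\Lambda}$, however small $d$ is. So $z_1+z_2$ and $z_1z_2$ are rational functions of $\mu$ whose denominator is at least $e^{-C\Lambda}$.

Let $\mathcal U$ be the complex $e^{-C'\Lambda}$-neighborhood of $\mu(\Theta\cap\{|\theta|\le\Lambda\})$. If $C'$ is large, then on $\mathcal U$ the roots $z_1,z_2$ stay within $e^{-5\Lambda}$ of $[e^{-1},1-e^{-3\Lambda}/2]$. In that region $\log(-h^{-1}\log z)$ is holomorphic. Symmetric holomorphic functions of the roots are holomorphic in their sum and product. Using (14) to recover $A$, we obtain a holomorphic map $\Gamma$ on $\mathcal U$, real at real points and bounded by $n^{o(1)}$, such that
$$\Gamma(\mu(\theta))=(\log A,\ \log(\alpha_1\alpha_2),\ d^2)\quad\text{for }|\theta|\le\Lambda .$$

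Write $g=g_0+d\,g_1$, where $g_0$ and $g_1$ are polynomials in these three quantities. Let $\psi(v)=\sqrt v\,w(\sqrt{v/r})$ for $v>0$, and $\psi(v)=0$ otherwise. Define
$$H=\tilde\chi\cdot\big(g_0(\Gamma)+\psi(\Gamma_3)\,g_1(\Gamma)\big).$$
Here $\tilde\chi$ equals $1$ on $\mu(\Theta\cap\{|\theta|\le\Lambda\})$, is supported in the real neighborhood of half the radius of $\mathcal U$, and has derivatives bounded by $n^{o(1)}$.

Cauchy's estimates and the bounds $|\psi^{(l)}|\le Cr^{-l}$, $l\ge1$, give (H1). For $|\theta|\le\Lambda$,
$$g-H\circ\mu=d\,\big(1-w(d/\sqrt r)\big)\,g_1,$$
and the region $|\theta|>\Lambda$ is negligible. This gives (H3). Expanding $g_1\pi$ in $d$ at $0$ and using (7), we find that the bias is $O(r^{(s+2)/2})$. This is (H2). Q.E.D.

*Proof of Theorem 2(b).* We use three facts from analytic geometry.

* The ring of germs of real analytic functions along a compact box is Noetherian (Frisch, 1967).
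* If $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set and $F_1^{-1}(0)\subset F_2^{-1}(0)$, then $|F_1|\ge c|F_2|^b$ for some $b\ge1$ (the Łojasiewicz inequality; Bierstone and Milman, 1988, Theorem 6.4).
* If a compact subanalytic set in $\mathbb R^p$ has dimension less than $p$, there is $C$ such that, when any cube is cut into $J^p$ equal subcubes, at most $CJ^{p-1}$ of them meet the set (Yomdin and Comte, 2004, Chapter 5).

**Step 1: separation of curves.** Let $\varphi_l$ be the orthonormal Legendre polynomials on $[0,1]$, and put
$$F_l(\theta,\theta',v)=\int_0^1D\mu_l(\theta+u(\theta'-\theta))v\,du .$$
Consider the compact set on which $\theta,\theta'\in\bar\Theta$, $|v|=1$ and $\theta'-\theta\in\mathbb Rv$. By the first fact, for some $m$ the functions $F_1,\dots,F_m$ have the same common zeros there as all the $F_l$. The projection of these zeros on the $\theta$-coordinate is $\mathcal S$, so $\mathcal S$ is compact and subanalytic.

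Suppose that $\mathcal S$ is nonempty. The second fact gives, for $\theta,\theta'\in\bar\Theta$ and all $v$,
$$|\mu(\theta')-\mu(\theta)|\ge c\operatorname{dist}(\theta,\mathcal S)^b|\theta'-\theta|,\qquad|D\mu(\theta)v|\ge c\operatorname{dist}(\theta,\mathcal S)^b|v|. \tag{15}$$

**Step 2: the weight.** Put $t=r^{1/(2b+1)}$. Take a smooth partition of unity by translates of one bump at scale $t$, and keep the members whose supports meet $\Theta$. By the third fact, $O(t^{1-p})$ members come within $t$ of $\mathcal S$. By the same fact, within $Ct$ of each such member there is a cube in $\Theta$ of side $ct$, at distance at least $ct$ from $\mathcal S$.

Replace each such member by a smooth function supported in its cube, with the same moments over $\Theta$ up to degree $\lfloor s\rfloor$. By rescaling, its $l$-th derivatives can be taken to be $O(t^{-l})$. Let $W$ be the sum of all members after these replacements.

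Then $W$ vanishes within $ct$ of $\mathcal S$, has $l$-th derivatives $O(t^{-l})$, and equals $1$ on $\Theta$ outside a set of volume $O(t)$. Taylor's formula gives
$$\Big|\int_\Theta g\pi(1-W)\Big|\le Ct^{1-p}\,t^{p+s}=Ct^{s+1}.$$

**Step 3: the function $H$.** Fix $\theta^\dagger\in\bar\Theta\cap\operatorname{supp}W$. By (15), $D\mu(\theta^\dagger)$ has a left inverse $Q$ of norm $O(t^{-b})$. On a complex ball of radius $c_1t^b$ about $\theta^\dagger$, the derivative of $Q\mu$ is within $1/2$ of the identity.

Hence $\Gamma^\dagger(y)=(Q\mu)^{-1}(Qy)$ is holomorphic and bounded for $|y-\mu(\theta^\dagger)|<c_2t^{2b}$. If $c_2$ is small, (15) shows that $\Gamma^\dagger(\mu(\theta))=\theta$ for every $\theta\in\bar\Theta$ whose image lies in this ball.

Choose smooth functions $\chi_i$ at scale $t^{2b}$, with bounded overlap, that sum to $1$ on $\mu(\bar\Theta\cap\operatorname{supp}W)$. Let each be supported in the concentric half of one of these balls, with associated inverse $\Gamma_i$. Put
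$$H=\sum_i\chi_i\cdot(gW)\circ\Gamma_i .$$
Then $H\circ\mu=gW$ on $\bar\Theta$, and Cauchy's estimates give $\|D^lH\|\le Ct^{-(2b+1)l}=Cr^{-l}$. Lemma 2 applies with $\kappa=(s+1)/(4b+2)$.

If $\mathcal S$ is empty, then (15) holds without the distance factors. Step 3 with a fixed $t$, and with $W=1$ on $\bar\Theta$, gives a fixed $H$ with $H\circ\mu=g$. Q.E.D.

### 6.3 Technical Details and Proofs: the Lower Bounds

Let $P_\theta$ be the density of one individual's observations under normal errors and an arbitrary design. We use Le Cam's two-point bound: if two data laws are within $1/2$ in total variation, the minimax root mean squared error is at least one quarter of the distance between their targets.

**Lemma 3.** *Let $\theta(t)$ be a smooth family. Suppose that*
$$\sqrt n\,\sup_x|\partial_t^\beta f(x,\theta(t))|\le Cn^{-\eta|\beta|}\quad\text{for }1\le|\beta|\le q .$$
*Then $\|\partial_t^\beta P_{\theta(t)}\|_1\le Cn^{-\eta|\beta|}$ for these $\beta$, uniformly over designs.*

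*Proof of Lemma 3.* The $l$-th derivative of the $\mathcal N(0,\sigma^2I_n)$ density in directions $v_1,\dots,v_l$ has $L^1$ norm at most $C_l\prod_j|v_j|$. The constant does not depend on $n$, since only the span of the $v_j$ is involved. Apply the chain rule. Q.E.D.

**Lemma 4.** *Let $\nu$ be smooth and supported in a fixed bounded subset of $\Theta$, with $\int\nu=0$ and $\|\nu\|_{C^s}\le C$. Suppose that $\|\int P_\theta\,\nu(\theta)\,d\theta\|_1\le n^{-L-1}$ for every design. Then, on $\mathcal G_s$ and for $N\le n^L$,*
$$\mathcal R^\circ(n,N)\ge c\,\Big|\int\theta\,\nu(\theta)\,d\theta\Big| .$$
*Also, $\mathcal R^\circ(n,N)\ge cN^{-1/2}$.*

*Proof of Lemma 4.* Let $\pi_0$ be the standard normal density, normalized on $\Theta$. For small $c$, both $\pi_0\pm c\nu$ belong to $\mathcal G_s$. Their data laws differ by $O(Nn^{-L-1})$ in total variation, so the two-point bound applies.

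For the last assertion use $\pi_0\pm cN^{-1/2}\nu_0$, where $\nu_0$ is a fixed test function with integral zero and nonzero first moment. If $c$ is small, even the laws of $(\theta_1,\dots,\theta_N)$ are within $1/2$ of each other. Q.E.D.

In the next three proofs, $\eta$ is small and $q$ is an integer with $\eta q>L+1$.

*Proof of Theorem 1, lower bound for model (2).* Fix $J\in\{2,K\}$ and let $\delta^{2J-1}=n^{-1/2-\eta}$. We take $\eta\le1/(4J-2)$, so that $\delta\le n^{-\eta}$. Let the first $J$ rates form a cluster,
$$\alpha_k=a+\delta z_k,\qquad z_1<\dots<z_J,\qquad a\in(1,2),$$
and let any other rates exceed $4$. Put $v_l=\sum_{k\le J}A_kz_k^l$. As in (11), the vector $v=(v_0,\dots,v_{2J-1})$ is a system of coordinates for $(A_k,z_k)_{k\le J}$. We vary $t=v_{2J-1}$ and hold the other coordinates fixed.

**Step 1: the curve depends weakly on $t$.** Let $z^J+\sum_{j<J}c_jz^j$ have roots $z_1,\dots,z_J$. Then
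$$v_{l+J}=-\sum_{j<J}c_jv_{l+j}\quad\text{for all }l\ge0 .$$
The first $J$ equations determine the $c_j$. Their matrix is positive definite and does not involve $t$, so the $c_j$ are affine in $t$. By induction, $v_l$ is a polynomial in $t$ of degree at most $l-2J+2$ for $l\ge2J-1$.

The cluster contributes $e^{-ax}\sum_l(-\delta x)^lv_l/l!$ to $f$. Consequently, uniformly on compact sets of coordinates,
$$|\partial_t^lf|\le C\delta^{2J-2+l}\le Cn^{-1/2-\eta l}\qquad(1\le l\le q).$$
Lemma 3 gives $\|\partial_t^qP_\theta\|_1\le Cn^{-\eta q}$.

**Step 2: $\log A_1$ is not a polynomial in $t$.** By (12), $\partial_tA_1$ is the leading coefficient of $U_1$, namely
$$-\frac2{\Pi_1}\sum_{k=2}^J\frac1{z_1-z_k}\ne0 .$$
Thus $A_1$ is a nonconstant algebraic function of $t$, and so it is not the exponential of a polynomial. There is therefore a small box of values of $v$ on which $\partial_t^q\log A_1$ is nonzero and has constant sign. Neither this function nor the box depends on $\delta$.

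**Step 3: the perturbation.** Let $\psi_0$ be a smooth probability density supported in that box. Let $\psi_1$ be a smooth, compactly supported probability density for $a$ and the parameters $\vartheta$ of the other compartments. Define $\nu$ as the density of the image in $\Theta$ of the signed measure
$$\delta^{s+J-1}\,\partial_t^q\psi_0(v)\,\psi_1(a,\vartheta)\,dv\,da\,d\vartheta .$$
In the variables $A=(A_k)_{k\le J}$, $\alpha=(\alpha_k)_{k\le J}$ and $\vartheta$, this density is
$$\delta^{s-1}\int\Psi\big(A,(\alpha-a\mathbf 1)/\delta\big)\,\psi_1(a,\vartheta)\,da$$
for a fixed test function $\Psi$. The integrand vanishes outside an interval of length $O(\delta)$. So the $l$-th derivatives of $\nu$ are $O(\delta^{s-l})$, and $\|\nu\|_{C^s}\le C$.

Integrating by parts $q$ times in $t$ gives
$$\int\nu=0,\qquad\Big\|\int P_\theta\,\nu\Big\|_1\le Cn^{-\eta q},\qquad\Big|\int\nu\log A_1\Big|\ge c\,\delta^{s+J-1}.$$
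By Lemma 4, $\mathcal R^\circ\ge c\,\delta^{s+J-1}$. Use both values of $J$, and recall that $\eta$ is arbitrarily small. Q.E.D.

*Proof of Theorem 1, lower bound for model (3).* With $\vartheta=(\log A,\log(\alpha_1\alpha_2))$ fixed, $f$ is an even analytic function of $d$. It is therefore analytic in $d^2$. Put $d=\delta\sqrt t$, with $t\in(1,2)$ and $\delta^2=n^{-1/2-\eta}$. Then $|\partial_t^lf|\le C\delta^{2l}$, and Lemma 3 applies.

Let $\nu$ be the density of the image of $\delta^{s+1}\psi_0^{(q)}(t)\psi_1(\vartheta)\,dt\,d\vartheta$, where $\psi_0$ and $\psi_1$ are smooth, compactly supported probability densities. Then $\|\nu\|_{C^s}\le C$, and integration by parts verifies the other conditions of Lemma 4. Since $\partial_t^q\sqrt t$ has constant sign, the mean of $d$ under $\nu$ is at least $c\,\delta^{s+2}$ in absolute value. Q.E.D.

*Proof of Theorem 2(a).* Let $\delta=n^{-1/2-\eta}$, and suppose that $v$ is a null direction at $\theta^\dagger\in\Theta$. Choose a test function $\psi$ with $\int\psi Q=\partial_vQ(0)$ for every polynomial $Q$ of degree less than $q$. Put
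$$\nu(\theta)=\delta^s\psi\big((\theta-\theta^\dagger)/\delta\big).$$
Lemma 3 applies to $\theta(t)=\theta^\dagger+\delta t$. Since $\partial_vP_{\theta^\dagger}=0$, Taylor's formula in $L^1$ gives $\|\int P_\theta\nu\|_1\le Cn^{-\eta q}$. Also $\int\nu=0$ and $\int\theta\,\nu=\delta^{s+p+1}v$. Lemma 4 gives the result.

If two points share a curve, choose instead $\psi$ with $\int\psi Q=Q(0)$. Let $\nu$ be the difference of the two rescaled copies centered at these points. The same argument applies, and now $|\int\theta\,\nu|\ge c\,\delta^{s+p}$. Q.E.D.

### 6.4 Technical Details and Proofs: General Optimality and Recycling

*Proof of Theorem 3.* It suffices to treat one coordinate $\gamma(G)$ of the mean. Put $n'=\lfloor n^{1-\eta}\rfloor$, and let $q$ be large in terms of $L$ and $\eta$.

**Step 1: an auxiliary normal experiment.** Let $\varphi$ be an orthonormal basis of the piecewise polynomials of degree less than $q$ on $\lceil n^{\eta/4}\rceil$ equal cells. Then $m\asymp n^{\eta/4}$, and
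$$|\varphi(x)|^2\le C_1m,\qquad\sup_x|f(x,\theta)-\varphi(x)\cdot\mu(\theta)|\le Ce^{C|\theta|}n^{-\eta q/4}.$$
Put $r^2=\sigma^2/(C_1mn')$, so that $\zeta/r\asymp n^{-\eta/4}$. Let $p_G$ be the density of $Y=\mu(\theta)+r\xi$, where $\theta\sim G$ and $\xi$ is an independent standard normal vector. Define
$$\Delta(G,G')=\int\frac{(p_G-p_{G'})^2}{p_G+p_{G'}},\qquad\omega=\sup\Big\{\gamma(G)-\gamma(G'):\ \Delta(G,G')\le\frac1{16N}\Big\}.$$
By the tail condition, $\omega\le C$.

For any $n'$ times, the matrix $\Phi$ with rows $\varphi(x_j)$ satisfies $r^2\Phi\Phi^{\mathsf T}\preceq\sigma^2I$. Adding independent normal noise to $\Phi Y$ therefore produces normal regression data with curve $\varphi\cdot\mu(\theta)$. For $N$ individuals, their law is within $CN\sqrt n\,n^{-\eta q/4}\le1/8$ of the true law in total variation.

The squared Hellinger distance is at most $\Delta$. So if $\Delta\le1/(16N)$, the two laws of $N$ copies of $Y$ are within $1/4$. The two-point bound gives
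$$\mathcal R^\circ(n',N)\ge\omega/4. \tag{16}$$

**Step 2: duality.** Put $\lambda=16N\omega$. We claim that
$$\gamma(G)-\gamma(G')-\lambda\Delta(G,G')\le\omega\quad\text{for all }G,G'\in\mathcal G. \tag{17}$$
This is clear if $\Delta\le1/(16N)$. Otherwise compare $G'$ with $G'+t(G-G')$, where $t=1/(16N\Delta)$. Convexity of $\Delta$ gives $t(\gamma(G)-\gamma(G'))\le\omega$, and (17) follows.

For $u$ in the unit ball of $L^\infty(\mathbb R^m)$, write $E_Gu=\int up_G$, and consider
$$\mathcal L(u;G,G')=\big[\gamma(G)-2\lambda E_Gu+\lambda E_Gu^2\big]+\big[-\gamma(G')+2\lambda E_{G'}u+\lambda E_{G'}u^2\big].$$
Its minimum over $u$ is the left side of (17). It is attained at $u=(p_G-p_{G'})/(p_G+p_{G'})$.

The unit ball is convex and weak-\* compact. The function $\mathcal L$ is convex and weak-\* lower semicontinuous in $u$, and affine in $(G,G')$ on a convex set. Under these conditions the minimax theorem of Fan (1953) allows the minimum and the supremum to be exchanged.

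Hence there is $u$ for which the suprema $a_1,a_2$ of the two brackets satisfy $a_1+a_2\le\omega$. With $a_0=(a_1-a_2)/2$, this gives
$$|\gamma(G)-a_0-2\lambda E_Gu|+\lambda E_Gu^2\le\omega/2\quad\text{for all }G\in\mathcal G. \tag{18}$$

**Step 3: return to the actual data.** Put $H(y)=Eu(y+r\xi)$. Bessel's inequality for the Hermite expansion of $u(y+r\,\cdot)$ gives
$$r^{2l}\|D^lH(y)\|^2\le l!\,Eu^2(y+r\xi)\le l!\,.$$
By Lemma 1, the statistic (4) satisfies
$$|ET_i-E_Gu|\le Cn^{-\eta q/4},\qquad ET_i^2\le CE_Gu^2+Cn^{-\eta q/2}.$$
Use $a_0+2\lambda T_i$ on Stage I; this is (4) for the function $a_0+2\lambda H$. By (18), the average of these statistics has bias at most $\omega/2+C\lambda n^{-\eta q/4}$. Its variance is at most
$$C\lambda\omega/N+C\lambda^2n^{-\eta q/2}\le C\omega^2+C\lambda^2n^{-\eta q/2}.$$
Since $\lambda\le Cn^L$ and $q$ is large, the root mean squared error is at most $C\omega+Cn^{-L}$. Now apply (16). Q.E.D.

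*Proof of Theorem 4.* Put $e_i=T_i-\theta_i$, and let $\bar e$ be their average. By independence and (5),
$$NE|\bar e|^2\le\max_iE|e_i|^2+CNn^{-2\kappa+2\eta}\to0 .$$
The central limit theorem for $\bar\theta$ then gives the limit law of $\hat\theta$.

For either type of weights,
$$E^*\Big|N^{-1/2}\sum_i(u_i-1)(e_i-\bar e)\Big|^2=\frac{\tau^2}N\sum_i|e_i-\bar e|^2\to0$$
in probability, where we condition on the data and the $\theta_i$. The remaining part of $\sqrt N(\hat\theta^*-\hat\theta)$ is $N^{-1/2}\sum_i(u_i-1)(\theta_i-\bar\theta)$. For i.i.d. vectors with finite covariance, this converges conditionally to $\mathcal N(0,\tau^2\mathbf D)$ almost surely. See van der Vaart and Wellner (1996, Lemma 2.9.5) for i.i.d. weights, and Bickel and Freedman (1981) for multinomial weights.

Since $G$ has a density, $\mathbf D$ is nonsingular, and the distribution functions converge uniformly. Q.E.D.

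Corollary 5 follows from Theorems 1 and 4 by taking $\eta$ small.
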